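# Exact Robust Optimization for Swarms: Linear-Time Rounds and Guaranteed Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies decentralized trajectory and feedback design for a swarm under ellipsoidal uncertainty. Abdul, Saravanos and Theodorou replace the robust collision constraints by conservative ones and apply ADMM at a cost of order $T^{9/2}$ per agent and round, where $T$ is the horizon. Their convergence proof rests on an assumption observed in experiments. We show that this assumption cannot be dropped: their iteration can rotate forever on a two-agent instance.

We then give a decentralized method for the exact constraints. Started from a strictly safe plan, it keeps every iterate safe for all disturbances, and the whole sequence converges. The limit satisfies the KKT conditions up to a complementarity tolerance chosen in advance. No constraint qualification or assumption on the iterates is needed. Accuracy $\varepsilon$ is reached within an explicit $O(\varepsilon^{-2})$ number of rounds that does not grow with the number of agents. A round costs $O(T)$ operations per agent for stagewise data and $O(T^3)$ in general.

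## I. Introduction

Robots that share a workspace must stay apart even when wind or model error moves them off their nominal paths. If only a bound on the disturbance is known, each collision constraint must hold for a continuum of scenarios. The planning problem is then semi-infinite, nonconvex and coupled across the swarm.

Abdul, Saravanos and Theodorou [1] make this problem tractable by enclosing reachable sets in boxes and then in balls. They solve the resulting problem by consensus ADMM with the discounted dual update of [2]. Their complexity bound per agent and round is

$$O\big(T^{7/2}n_c^{1/2}\,\hat n\,[\hat n^2+n_d^2T]\big),\qquad \hat n=\gamma n_un_x+n_c. \tag{1}$$

Here $n_x,n_u,n_d$ are the state, input and disturbance dimensions, $\gamma$ is the feedback memory, and $n_c$ bounds the number of collision constraints per agent and time step.

They prove convergence assuming that a certain expression in the iterates is eventually nonpositive. The number of rounds is not bounded. The limit has consensus error $\delta\|\lambda^*\|/\rho$, where $\delta$ is the discount, $\rho$ the penalty and $\lambda^*$ the limiting multiplier. Thus even the limit need not be safe.

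General nonconvex ADMM schemes with complexity bounds, such as [3], also enforce coupling constraints only approximately. For problems without uncertainty, Ni, Pan and Gao [4] keep the iterates collision-free by alternating between trajectories and separating planes under a logarithmic barrier. Related biconvex formulations appear in [5] and [6]. The closest rate we know is the $O(\varepsilon^{-2})$ bound of Pan and Wu [7]. It concerns a fixed barrier problem and requires three sufficiently large parameters, which the authors note are hard to determine. Separating planes have also been used under uncertainty [8].

On the computational side, Riccati methods optimize full-memory disturbance feedback in convex problems at cost $O(T^2)$ per iteration [9]. Lyapunov recursions describe ellipsoidal tubes with $O(T)$ variables, at the price of nonconvexity [10].

We borrow the alternation and the relaxed plane normal from [4], [5], and the stagewise Newton recursion from [11]. Our barrier is self-concordant in each of its two blocks, so one Newton step per block makes progress measured by absolute constants. The contributions are as follows.

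1. We prove safety, convergence and an explicit round bound for the original semi-infinite problem, with no line search or penalty threshold (Theorem 1).
2. We reduce the cost of a round from order $T^{9/2}$ to order $T$ for stagewise data, with the feedback gains still optimized (Proposition 3). For fixed accuracy and a polynomially conditioned start, the entire run costs $O(T^2\log T)$ per agent.
3. We show that the convergence claim of [1] is false without its empirical assumption (Proposition 4).

Like the convergence and complexity analyses of [1], ours covers the deterministic case. We require positive definite cost weights, where [1] allows semidefinite ones. Theorem 1 needs a strictly safe start, as do [4] and [7]. Proposition 2 treats other starts.

***Organization of Paper:*** Section II states the problem and Section III reformulates its constraints. Section IV presents the method and its guarantees, and Section V bounds its cost. Section VI gives the counterexample. Proofs are in the Appendix.

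***Notations:*** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The Lorentz cone is $\mathcal Q=\{(t,v):t\ge\|v\|\}$, and the eigenvalues of $(t,v)$ are $t\pm\|v\|$. We write $\omega(t)=t-\log(1+t)$, and $e\ni i$ means that constraint $e$ involves agent $i$.

## II. Problem Statement

### A. Problem Setup

*1) Dynamics:* There are $N$ agents. Omitting the agent index, each obeys

$$x_{k+1}=A_kx_k+B_ku_k+C_kd_k,\qquad x_0=\bar x_0+\bar d_0,\qquad 0\le k<T.$$

*2) Uncertainty Characterization:* The disturbance sequence lies in an ellipsoid,

$$[\bar d_0;d_0;\dots;d_{T-1}]=Qz,\qquad \|z\|\le1.$$

In the notation of [1], $QQ^\top=\tau\Gamma S^{-1}\Gamma^\top$. We may take $Q$ square, of order $\bar n=n_x+Tn_d$.

The purified states are $\delta_0=\bar d_0$ and $\delta_{k+1}=A_k\delta_k+C_kd_k$. The policy is

$$u_k=\bar u_k+K_k\chi_k,\qquad \chi_k=[\delta_k;\dots;\delta_{k-\gamma+1}],$$

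with negative indices omitted. Let $\mathbf K$ be the banded matrix formed by the gains, and let $y_i=(\bar u,\mathbf K)$ be the decision of agent $i$. Its position at time $k$ is

$$H^ix_k^i=p_k^i+M_k^iz,$$

where $p_k^i$ and $M_k^i$ are affine in $y_i$. The dimension of the position is treated as a constant.

### B. Problem Formulation

A collision constraint $e=(i,j,k)$ with threshold $c_e>0$ reads

$$D_e(y,z,z'):=\|p_k^i+M_k^iz-p_k^j-M_k^jz'\|\ge c_e\quad\text{for all }\|z\|,\|z'\|\le1. \tag{2}$$

An obstacle is a participant $j$ with fixed position, $M_k^j=0$ and zero cost.

**Problem 1 (deterministic case of Problem 1 in [1]).** Minimize $\sum_iJ_i(y_i)$, where

$$J_i=\bar u^\top R_u\bar u+\|R_K\mathbf K\|^2,\qquad R_u,R_K\succ0,$$

subject to (2), linear constraints $a^\top[x_0^i;\dots;x_T^i]\le b$, and target constraints $\|H^ix_k^i-p_{\rm tar}\|\le c$. All constraints must hold for every disturbance.

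A plan $y$ is *safe* if it is feasible for Problem 1, and *strictly safe* if all the inequalities are strict.

## III. Exact Reformulation of Robust Constraints

*1) Convex Constraints:* By [1, Proposition 1], a robust linear constraint is a Lorentz-cone constraint. By [1, Proposition 4], a target constraint holds if and only if, for some scalar $\alpha$,

$$\begin{bmatrix}\alpha I&0&M_k^\top\\0&c^2-\alpha&q^\top\\M_k&q&I\end{bmatrix}\succeq0,\qquad q=p_k-p_{\rm tar}. \tag{3}$$

If the constraint holds with a radius $c'<c$, increasing the corresponding $\alpha$ by $(c^2-c'^2)/2$ makes (3) strict.

We append these scalars to $y_i$. The convex constraints of agent $i$ then read $\xi_\sigma(y_i)\in\mathcal K_\sigma$ for $\sigma\in\mathcal C_i$, where $\xi_\sigma$ is affine and $\mathcal K_\sigma$ is a Lorentz or semidefinite cone. Let $\vartheta_\sigma$ be the number of eigenvalues of $\xi_\sigma$.

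*2) Collision Constraints:* Give each $e$ a plane $\pi_e=(n,b)$, and put

$$\begin{aligned}\xi_{e,1}&=\big(n^\top p_k^i-b-c_e/2,\ (M_k^i)^\top n\big),\\ \xi_{e,2}&=\big(b-n^\top p_k^j-c_e/2,\ -(M_k^j)^\top n\big),\\ \xi_{e,3}&=(1,n).\end{aligned} \tag{4}$$

The following is the standard separation argument.

**Proposition 1.** *Constraint (2) holds if and only if some $\pi_e$ puts the three vectors (4) in $\mathcal Q$. It holds strictly if and only if some $\pi_e$ puts them in the interior.*

*Proof.* See Appendix A.

**Remark 1.** The approximation in [1] can lose an arbitrary amount. Suppose two agents travel side by side at distance $2c_e$, and their reachable sets are parallel segments of half-length $r$ along the direction of travel. Then (2) holds for every $r$. The constraints of [1] require $2c_e\ge c_e+2r$.

*3) Stationary Points:* Take multipliers $s_\sigma\in\mathcal K_\sigma$ and $\lambda_e\ge0$, and scenarios with $\|z_e\|,\|z_e'\|\le1$. The Lagrangian of Problem 1 is

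$$L(y)=\sum_iJ_i-\sum_\sigma\langle s_\sigma,\xi_\sigma\rangle-\sum_e\lambda_e\big(D_e(y,z_e,z_e')-c_e\big).$$

Fix $\mu\in(0,1]$. Let a dot denote differentiation along a direction $h$ of $y_i$, and define

$$|h|_i^2=\mu\,h^\top\nabla^2J_i\,h+\sum_{\sigma\in\mathcal C_i}\|s_\sigma\|^2\|\dot\xi_\sigma\|^2+\sum_{e\ni i}\lambda_e^2\,\big\|[\dot p_k^i,\dot M_k^i]\big\|^2 .$$

Let $\mathrm{res}_i$ be the least number, possibly infinite, such that $|h^\top\nabla_{y_i}L|\le\mathrm{res}_i\,|h|_i$ for all $h$. This is a relative KKT residual, and it vanishes exactly when $\nabla_{y_i}L=0$. It also gives the usual scaled bound

$$\|\nabla_{y_i}L\|\le C\,\mathrm{res}_i\Big(1+\sum_{\sigma\in\mathcal C_i}\|s_\sigma\|+\sum_{e\ni i}\lambda_e\Big),$$

where $C$ depends only on the data of agent $i$.

**Definition 1.** A plan is *$(\mu,\varepsilon)$-stationary* if it is safe and there are multipliers and scenarios such that

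$$\langle s_\sigma,\xi_\sigma\rangle\le\mu\vartheta_\sigma,\qquad \lambda_e(D_e-c_e)\le7\mu\qquad\text{for all }\sigma,e, \tag{5}$$

$$\frac1N\sum_i\min\{1,\mathrm{res}_i^2\}\le\varepsilon^2. \tag{6}$$

Like the stopping rule of [1], condition (6) averages over the swarm. Safety and (5) hold for each constraint. When $\varepsilon=0$, the only KKT condition relaxed is complementarity.

## IV. Distributed Robust Optimization Framework

### A. Problem Transformation

Let $F(t,v)=-\log(t^2-\|v\|^2)$ on a Lorentz cone and $F=-\log\det$ on a semidefinite cone. Call $(y,\pi)$ *interior* if every $\xi_\sigma$ and $\xi_{e,r}$ is interior to its cone. By Section III, the strictly safe plans are exactly those that extend to interior points. On this open set define

$$\Phi(y,\pi)=\frac1\mu\sum_iJ_i(y_i)+\sum_\sigma F(\xi_\sigma)+\sum_e\sum_{r=1}^3F(\xi_{e,r}).$$

The function $\Phi$ is not jointly convex. For fixed $\pi$, however, it splits into one self-concordant function per agent. For fixed $y$, it splits into one such function per plane.

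All these block Hessians are positive definite. For an agent, $J_i$ controls $(\bar u,\mathbf K)$ and (3) controls $\alpha$. For a plane, $\xi_{e,3}$ controls $n$ and then $\xi_{e,1}$ controls $b$.

### B. Distributed Framework

For a block function $f$, the Newton direction is $h=-(\nabla^2f)^{-1}\nabla f$ and the *decrement* is $\eta=(h^\top\nabla^2f\,h)^{1/2}$. A *damped Newton step* adds $h/(1+\eta)$ to the block.

**Algorithm 1.** Choose $\mu\in(0,1]$ and an interior point $(y^0,\pi^0)$. In round $l=0,1,\dots$:

1. *Exchange.* Each agent sends $p_k^i$ and $\Sigma_k^i=M_k^i(M_k^i)^\top$, $0\le k\le T$, to its neighbors.
2. *Plane update.* Each plane takes one damped Newton step on $\Phi(y^l,\cdot)$, giving $\pi^{l+1}$.
3. *Local update.* Each agent takes one damped Newton step on $\Phi(\cdot,\pi^{l+1})$, giving $y^{l+1}$.

A plane update uses only the exchanged quantities, so both endpoints can compute it. As in [1], no agent needs the dynamics or gains of another.

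Three quantities enter the round bound:

- $\bar J=N^{-1}\sum_iJ_i(y_i^0)$ is the mean initial cost.
- $\vartheta\ge1$ bounds $\sum_{\sigma\in\mathcal C_i}\vartheta_\sigma+6\,\#\{e\ni i\}$ for every agent.
- $R\ge1$ is a local condition number. Each eigenvalue of each $\xi_\sigma$ and $\xi_{e,r}$ is at least $1/R$ at $(y^0,\pi^0)$. At every interior point it is at most $R\prod_i(1+J_i)$, where the product runs over the one or two agents in the constraint.

Appendix C shows that such an $R$ always exists. It depends only on the initial margins and on the data of single agents and neighboring pairs.

**Theorem 1.** *For every instance of Problem 1, every $\mu\in(0,1]$ and every interior starting point, Algorithm 1 has the following properties.*

*(a) Every iterate $y^l$ is strictly safe.*

*(b) Each $y^l$ is $(\mu,\varepsilon_l)$-stationary, where*

$$\sum_{l=0}^\infty\varepsilon_l^2\le100\,\Delta,\qquad \Delta=\frac{\bar J}{\mu}+\vartheta\log(\vartheta R^2).$$

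*In particular, all but at most $100\Delta/\varepsilon^2$ iterates are $(\mu,\varepsilon)$-stationary.*

*(c) The whole sequence $y^l$ converges to a strictly safe, $(\mu,0)$-stationary plan.*

*Proof.* See Appendix C, where $\varepsilon_l$ is given explicitly in terms of the decrements and can serve as a stopping test.

Suppose now that no safe plan is known. Add a slack $\beta_e>0$ to each plane block, replace $c_e$ by $c_e-\beta_e$ in (4), and add $\Lambda\beta_e/\mu-\log\beta_e$ to $\Phi$, with a price $\Lambda>0$. Any $y^0$ that strictly satisfies the convex constraints is then admissible, with $n=0$, $b=0$ and $\beta_e>c_e$.

**Proposition 2.** *With these slacks, the whole sequence generated by Algorithm 1 converges. Let $a_e$ be the first entry of $-\nabla F(\xi_{e,1})$ at the limit. If $\mu a_e\le\Lambda/2$ for all $e$, then the limiting plan is strictly safe and $(\mu,0)$-stationary for Problem 1.*

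*Proof.* See Appendix C.

The guarantee of [1] likewise depends on the size of the limiting multiplier. Here a bound on that size gives exact safety.

## V. Computational Complexity Analysis

We count arithmetic operations, as in [1]. Each agent may have $O(T)$ linear constraints and $O(1)$ target constraints, neither of which is counted in (1). Put $m=\gamma n_x(n_x+n_u)$.

Call the data *stagewise* if $QQ^\top$, $R_u$ and $R_K$ are block diagonal in time and each linear constraint involves a single time step. The uncertainty sets in the experiments of [1], where $S=\Gamma=I$, are of this kind.

*1) Cost of a Round:*

**Proposition 3.** *After a one-time computation of the Gram matrices of the purified states, a round of Algorithm 1 costs each agent*

$$O\big(T(m^3+n_c)\big)$$

*operations for stagewise data, and $O(T^3m^3+Tn_c)$ operations for general data. Each agent sends $O(T)$ numbers per neighbor.*

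*Proof.* See Appendix B.

The stagewise bound is optimal in $T$, since writing a policy takes $\Omega(T)$ operations.

Most of the saving remains if local problems are solved completely, as they are in [1]. Path following takes $O(\sqrt\vartheta)$ Newton steps per accuracy digit [14]. Counting only collision constraints, as (1) does, an agent with stagewise data and frozen planes solves its convex problem in $O\big(T^{3/2}n_c^{1/2}(m^3+n_c)\big)$ operations per digit.

*2) Cost of the Entire Run:* Theorem 1 and Proposition 3 give the following.

**Corollary 1.** *For stagewise data and $\varepsilon\le1$, a $(\mu,\varepsilon)$-stationary plan is found with*

$$O\big(T(m^3+n_c)(1+\Delta)\,\varepsilon^{-2}\big)$$

*operations per agent.*

Fix $\mu$, $\varepsilon$, $\gamma$, $n_c$ and the dimensions, so that $\vartheta=O(T)$. If $\bar J=O(T)$ and $R$ is polynomial in $T$, the work per agent is $O(T^2\log T)$. For general data it is $O(T^4\log T)$. Neither depends on $N$, and both are of lower order in $T$ than the bound (1) for a single round.

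## VI. A Nonconvergent Instance of Discounted ADMM

Consider two planar agents with $T=1$, $A_0=0$, $B_0=H=I$, no uncertainty and identity cost weights. They start far apart, each is a neighbor of the other, and their distance at time 1 must be at least 2. This instance has strictly safe plans, so Theorem 1 applies to it.

**Proposition 4.** *Let $0<\delta<1/2$ and $\rho>0$, or let $\delta=1/2$ and $\rho>2$. On this instance, the ADMM algorithm of [1] has a bounded run with the following properties.*

- *All local subproblems are feasible, and the dual variables satisfy the zero-sum initialization required in [1].*
- *The step lengths and the consensus residual are positive constants.*
- *In every round, the two agents plan to occupy the same point.*

*Proof.* See Appendix D.

This range includes the values $\delta=0.001$ and $\rho=100$ used in [1]. The proposition concerns a particular initialization and does not conflict with the experiments reported there.

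## VII. Conclusion

The deterministic robust swarm problem can be solved to approximate stationarity with exact safety, an explicit round bound and, for stagewise data, rounds of linear cost in the horizon. The guarantees concern stationarity and do not imply global optimality. We have not tested the method numerically, and the mixed stochastic case of [1] is not treated.

## Appendix

### A. Robust Constraint Reformulation

*Proof of Proposition 1.* Let $X^i$ and $X^j$ range over the two reachable ellipsoids. The conditions $\xi_{e,1},\xi_{e,2}\in\mathcal Q$ say exactly that

$$\min n^\top X^i\ge b+c_e/2,\qquad \max n^\top X^j\le b-c_e/2.$$

Together with $\|n\|\le1$, they give $\|X^i-X^j\|\ge c_e$. The inequality is strict in the interior case.

Conversely, let $w$ be the point of least norm in the compact convex set $\{X^i-X^j\}$, so that $\|w\|\ge c_e$. For $n=w/\|w\|$ we have $n^\top(X^i-X^j)\ge\|w\|$ throughout. Take $b$ midway between $\min n^\top X^i$ and $\max n^\top X^j$. In the strict case, first multiply $n$ by a number in $(c_e/\|w\|,1)$. ∎

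### B. Computational Complexity

*Proof of Proposition 3.* A plane has $O(1)$ variables, and its barrier depends on the agents only through $(p_k,\Sigma_k)$. The plane updates therefore cost $O(Tn_c)$ per agent. It remains to compute the agent's Newton direction.

*1) Stagewise data.* Write $x_k=\bar x_k+\tilde x_k$, where $\bar x_k$ is the nominal state. For fixed matrices $\hat A_k,\hat C_k$,

$$\tilde x_{k+1}=A_k\tilde x_k+B_kK_k\chi_k+C_kd_k,\qquad \chi_{k+1}=\hat A_k\chi_k+\hat C_kd_k.$$

For linear functions $Ez$ and $E'z$ of $z$, write $[\![Ez,E'z]\!]=EE'^\top$. Put

$$P_k=[\![\tilde x_k,\tilde x_k]\!],\quad Z_k=[\![\tilde x_k,\chi_k]\!],\quad V_k=[\![\chi_k,\chi_k]\!],\quad U_k=[\![d_k,d_k]\!].$$

The matrices $V_k$ and $U_k$ do not depend on the policy. Since $QQ^\top$ is block diagonal, $[\![\tilde x_k,d_k]\!]$ and $[\![\chi_k,d_k]\!]$ vanish. Omitting the index $k$ on the right, we get

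$$\begin{aligned}\bar x_{k+1}&=A\bar x+B\bar u,\\ Z_{k+1}&=(AZ+BKV)\hat A^\top+CU\hat C^\top,\\ P_{k+1}&=APA^\top+AZK^\top B^\top+BKZ^\top A^\top+BKVK^\top B^\top+CUC^\top.\end{aligned}$$

This is a recursion $\mathsf s_{k+1}=f_k(\mathsf s_k,\mathsf y_k)$ with fixed $\mathsf s_0$. The state is $\mathsf s_k=(\bar x_k,Z_k,P_k)$, and $\mathsf y_k$ collects $\bar u_k$, $K_k$ and the scalars $\alpha$ of time $k$. Both have dimension $O(m)$, and $f_k$ is quadratic.

Every barrier term at time $k$ is a function of $(\mathsf s_k,\mathsf y_k)$. For collision constraints, $\|M_k^\top n\|^2=n^\top\Sigma_kn$ with $\Sigma_k=HP_kH^\top$. Linear constraints depend on $a^\top\bar x_k$ and $a^\top P_ka$. By a Schur complement, the determinant in (3) equals

$$\alpha^{\bar n}(c^2-\alpha)\det\!\Big(I-\frac{\Sigma_k}{\alpha}-\frac{qq^\top}{c^2-\alpha}\Big).$$

Thus the agent's block function is $\sum_k\ell_k(\mathsf s_k,\mathsf y_k)$, evaluated along the recursion. The states serve only to compute derivatives. The decision variable is still $y_i$, so convexity is retained.

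We now use the construction of [11]. Define, backward in time,

$$\mathcal H_T=\ell_T,\qquad \mathcal H_k=\ell_k+\psi_{k+1}^\top f_k,\qquad \psi_k=\nabla_{\mathsf s}\mathcal H_k,$$

where each $\psi_k$ is evaluated at the current point and then held fixed. Along the recursion, the block function equals $\sum_k\mathcal H_k-\sum_{k\ge1}\psi_k^\top\mathsf s_k$. This expression has zero gradient in the states at the current point, so second-order variations of the states do not affect its quadratic expansion.

The Newton direction therefore minimizes

$$\sum_k\Big(h_k^\top\nabla_{\mathsf y}\mathcal H_k+\tfrac12[\dot{\mathsf s}_k;h_k]^\top\nabla^2\mathcal H_k\,[\dot{\mathsf s}_k;h_k]\Big)$$

subject to $\dot{\mathsf s}_{k+1}=Df_k[\dot{\mathsf s}_k;h_k]$ and $\dot{\mathsf s}_0=0$.

Eliminate $h_T,h_{T-1},\dots,h_0$ by dynamic programming. The stage Hessians may be indefinite, but every pivot is positive definite. Indeed, setting $h_0=\dots=h_{k-1}=0$ gives $\dot{\mathsf s}_k=0$. This identifies the pivot for $h_k$ as a Schur complement of a trailing principal submatrix of $\nabla^2_{y_i}\Phi\succ0$.

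Each stage costs $O(m^3)$, including the derivatives of $f_k$. The collision terms are first summed in the $O(1)$ coordinates $(p_k,\Sigma_k)$, at cost $O(n_c)$ per stage. Each convex constraint costs $O(m^2)$. A forward pass recovers $h$ and $\eta^2=-h^\top\nabla_{y_i}\Phi$. The total is $O(T(m^3+n_c))$.

*2) General data.* The stacked deviation is $(I+G_u\mathbf K)[\delta_0;\dots;\delta_T]$, where $G_u$ is the input-to-state matrix. Let $\Xi$ be the Gram matrix of the stacked purified states. The barriers depend on $O(T)$ scalar quantities. Each is affine in $y_i$ or has the form

$$a^\top(I+G_u\mathbf K)\,\Xi\,(I+G_u\mathbf K)^\top a'.$$

All their values and gradients come from $O(1)$ products of matrices of order $O(Tm)$. A weighted sum of their Hessians is the quadratic form $2\operatorname{tr}(\dot{\mathbf K}^\top G_u^\top\Omega G_u\dot{\mathbf K}\Xi)$, where $\Omega$ is the symmetrized weighted sum of the matrices $aa'^\top$. Forming this Hessian, applying the chain rule and solving the Newton system cost $O(T^3m^3+Tn_c)$. ∎

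### C. Convergence Analysis

*1) Sketch of the Analysis:* We first bound the total possible decrease of $\Phi$. We then show that small decrements yield multipliers and scenarios for Problem 1. Summing the decrease over rounds gives the rate, and the Łojasiewicz inequality gives convergence of the sequence.

*2) Standard Facts:* We use two published results.

**(F1)** [12, Section 4.1]. A sum of convex quadratics and of the barriers $F$ composed with affine maps is standard self-concordant. If its Hessian is positive definite, a damped Newton step with decrement $\eta$ stays in the domain and lowers the function by at least $\omega(\eta)$. The new decrement is at most $2\eta^2$.

**(F2)** [13]. Let $\xi$ be interior to a Lorentz or semidefinite cone with $\vartheta_0$ eigenvalues. Put $g=-\nabla F(\xi)$ and $\|h\|_\xi^2=\langle h,\nabla^2F(\xi)h\rangle$. Then $g=\nabla^2F(\xi)\xi$ and $\langle g,\xi\rangle=\vartheta_0$. The point $\xi-h$ is interior whenever $\|h\|_\xi<1$, and $\nabla^2F(\xi)$ maps the interior of the cone onto itself.

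We also have

$$\nabla^2F(\xi)\preceq\|g\|^2I. \tag{7}$$

For the semidefinite cone this follows from $g=\xi^{-1}$. For the Lorentz cone, the largest Hessian eigenvalue is $2/(t-\|v\|)^2$, while $\|g\|^2=2/(t-\|v\|)^2+2/(t+\|v\|)^2$.

Suppose $\|h\|_\xi\le\eta<1$ and put $\hat g=g-\nabla^2F(\xi)h=\nabla^2F(\xi)(\xi-h)$. By (F2), (7) and Cauchy–Schwarz,

$$\hat g\text{ is interior},\qquad |\langle\hat g,\xi\rangle-\vartheta_0|\le\sqrt{\vartheta_0}\,\eta,\qquad \|\hat g-g\|\le\eta\|g\|. \tag{8}$$

*3) Boundedness of the Merit Function:* Write $\Phi^l=\Phi(y^l,\pi^l)$.

**Lemma 1.** *The number $R$ exists, $\Phi^0-\inf\Phi\le N\Delta$, and $\{\Phi\le\Phi^0\}$ is a compact set of interior points.*

*Proof.* At an interior point, the first entries of $\xi_{e,1}$ and $\xi_{e,2}$ are positive and sum to at most $\|p_k^i-p_k^j\|$. Their eigenvalues are thus at most $2\|p_k^i-p_k^j\|$, and those of $\xi_{e,3}$ are at most 2. For a linear constraint, the eigenvalues are at most twice the nominal slack. In (3) we have $0<\alpha<c^2$, so the trace is bounded by a constant.

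Nominal states are affine in $\bar u$, and $\|\bar u\|^2\le J_i/\lambda_{\min}(R_u)$. Hence $R$ exists and has the stated local dependence.

Each barrier is minus the sum of the logarithms of its eigenvalues. The definitions of $R$ and $\vartheta$ therefore give

$$\Phi-\Phi^0\ge\sum_i\Big[\frac{J_i-J_i(y_i^0)}{\mu}-\vartheta\log\big(R^2(1+J_i)\big)\Big]. \tag{9}$$

Since $\mu\le1$ and $\vartheta\log(1+J)-J\le\vartheta\log\vartheta$ for $J\ge0$, the right side is at least $-N\Delta$.

On the sublevel set, (9) bounds every $J_i$ and hence every policy. Moreover $0<\alpha<c^2$, $\|n\|<1$ and $n^\top p_k^j<b<n^\top p_k^i$. All variables and eigenvalues are therefore bounded. The inequality $\Phi\le\Phi^0$ then keeps every eigenvalue away from zero, which proves compactness. ∎

*4) Construction of Multipliers:* The main step is to use the Newton equation of a plane to produce one multiplier shared by both agents.

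**Lemma 2.** *Let $(y,\pi)$ be interior, with block decrements $\eta_i$ and $\eta_e$. There are multipliers and scenarios satisfying (5) such that*

$$\mathrm{res}_i\le2\eta_i+9\Big(\sum_{e\ni i}\eta_e^2\Big)^{1/2}$$

*for every agent $i$ whose planes all have $\eta_e\le0.1$.*

*Proof.* Put $s_\sigma=-\mu\nabla F(\xi_\sigma)$. By (F2), these lie in their cones and satisfy (5). If $\eta_e>0.1$, put $\lambda_e=0$ and choose any scenarios.

Now fix $e$ with $\eta:=\eta_e\le0.1$. Write $\xi_r=\xi_{e,r}$ and $g_r=-\nabla F(\xi_r)$. Let $h_r$ be the change in $\xi_r$ along the Newton direction of the plane, so that $\sum_r\|h_r\|_{\xi_r}^2=\eta^2$. Form $\hat g_r$ as in (8). These vectors are interior, so they can be written

$$\hat g_1=a(1,z_e),\qquad \hat g_2=a'(1,z_e'),\qquad \hat g_3=(a_0,-w),$$

with $a,a'>0$, $\|z_e\|,\|z_e'\|<1$ and $\|w\|<a_0$.

The Newton equation says that $\sum_r\langle\hat g_r,\xi_r\rangle$ is constant as a function of $(n,b)$, with the $\hat g_r$ held fixed. Comparing coefficients in (4) gives

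$$a=a',\qquad w=a\big(p_k^i+M_k^iz_e-p_k^j-M_k^jz_e'\big),\qquad \sum_r\langle\hat g_r,\xi_r\rangle=a_0-ac_e. \tag{10}$$

Define $\lambda_e=\mu a\|n\|$. Since $aD_e=\|w\|<a_0$, (8) and (10) give

$$\lambda_e(D_e-c_e)\le\mu(a_0-ac_e)\le3\mu(2+\sqrt2\,\eta)\le7\mu.$$

This proves (5).

Next we compare $n$ with the true separation direction $u=w/\|w\|$. By (8) and (10),

$$w^\top n=\langle\hat g_1,\xi_1\rangle+\langle\hat g_2,\xi_2\rangle+ac_e\ge3.7,\qquad a_0-w^\top n=\langle\hat g_3,\xi_3\rangle\le2.2.$$

Therefore $\|n\|\ge w^\top n/a_0\ge3.7/5.9>0.6$.

We have $g_3=\kappa(1,-n)$ with $\kappa=2/(1-\|n\|^2)$, so (8) gives $\|w/\kappa-n\|\le\sqrt2\,\eta$. The vectors $\|n\|u$ and $w/\kappa$ point the same way, and their lengths differ by at most $\sqrt2\,\eta$. Hence

$$\big\|\,\|n\|u-n\,\big\|\le2\sqrt2\,\eta. \tag{11}$$

For $r=1,2$, (8) also gives

$$\|\hat g_r\|\le\sqrt2\,a,\qquad \|g_r\|\le\frac{\sqrt2\,a}{1-\eta}\le1.6\,a. \tag{12}$$

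Let $h$ be a direction of $y_i$ and put $X_e=[\dot p_k^i,\dot M_k^i]$, so that $\dot\xi_1=X_e^\top n$. Constraint $e$ contributes $-\mu\|n\|u^\top X_e\hat g_1$ to $h^\top\nabla_{y_i}L$. It contributes $-\mu n^\top X_eg_1$ to $\mu h^\top\nabla_{y_i}\Phi$. By (8), (11) and (12), the two differ by at most

$$\mu a\eta\,(4+1.6\|n\|)\,\|X_e\|\le9\eta\lambda_e\|X_e\|.$$

By (7) and (12), its contribution to $\mu^2h^\top\nabla_{y_i}^2\Phi\,h$ is at most $(1.6\lambda_e\|X_e\|)^2$. The same estimates hold for the second endpoint, with the signs reversed.

The cost and the convex constraints contribute equally to $\nabla L$ and $\mu\nabla\Phi$. Applying (7) to the convex constraints as well, we obtain $\mu^2h^\top\nabla^2_{y_i}\Phi\,h\le4|h|_i^2$ for every agent covered by the lemma. Thus

$$|h^\top\nabla_{y_i}L|\le\mu|h^\top\nabla_{y_i}\Phi|+9\sum_{e\ni i}\eta_e\lambda_e\|X_e\|\le\Big[2\eta_i+9\Big(\sum_{e\ni i}\eta_e^2\Big)^{1/2}\Big]|h|_i.\qquad∎$$

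*5) Proof of Theorem 1:* By (F1), every iterate is interior. Part (a) follows from Section III.

For (b), let $\eta_e$ and $\eta_i$ be the decrements used in round $l$, and put

$$G_i=\omega(\eta_i)+\tfrac12\sum_{e\ni i}\omega(\eta_e).$$

Within each half of the round the blocks are separable, so their decreases add. Each plane involves at most two agents. Hence

$$\sum_iG_i\le\Phi^l-\Phi^{l+1}. \tag{13}$$

Apply Lemma 2 at $(y^l,\pi^{l+1})$. There the agent decrements are $\eta_i$, and the plane decrements are at most $2\eta_e^2$. We claim that $\min\{1,\mathrm{res}_i^2\}\le100G_i$.

The claim is clear if $G_i\ge0.01$. Otherwise $\eta_i$ and all $\eta_e$ with $e\ni i$ are below $0.22$, because $\omega(0.22)>0.02$. Then $2\eta_e^2\le\min\{0.1,\,0.44\eta_e\}$. Also $t^2\le2(1+t)\omega(t)\le2.5\,\omega(t)$ on $[0,0.22]$. Lemma 2 and Cauchy–Schwarz give

$$\mathrm{res}_i^2\le\Big(2\eta_i+4\Big(\sum_{e\ni i}\eta_e^2\Big)^{1/2}\Big)^2\le36\Big(\eta_i^2+\tfrac12\sum_{e\ni i}\eta_e^2\Big)\le90\,G_i.$$

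We may therefore take $\varepsilon_l^2=100N^{-1}\sum_iG_i$. Summing (13) over $l$ and using Lemma 1 proves (b).

For (c) we follow the argument of [15]. Let $\Theta_l^2$ be the sum of all squared decrements used in round $l$. On the compact set of Lemma 1, the block Hessians and their inverses are bounded, the decrements are bounded, and $\nabla\Phi$ is Lipschitz. So there are constants $c,C>0$ with

$$\Phi^l-\Phi^{l+1}\ge c\,\Theta_l^2,\qquad \|(y^{l+1},\pi^{l+1})-(y^l,\pi^l)\|\le C\Theta_l,\qquad \|\nabla\Phi(y^l,\pi^l)\|\le C\Theta_l.$$

For the last bound, compare $\nabla_y\Phi$ at $(y^l,\pi^l)$ and at $(y^l,\pi^{l+1})$.

Let $\Phi^*=\lim\Phi^l$ and $E_l=\Phi^l-\Phi^*$. If some $E_l=0$, the sequence is constant from then on. Otherwise we use the Łojasiewicz gradient inequality, which applies because $\Phi$ is analytic. It gives $\theta\in(0,1)$ and $C'$ such that $|\Phi-\Phi^*|^\theta\le C'\|\nabla\Phi\|$ near the compact set of accumulation points. For large $l$, concavity yields

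$$E_l^{1-\theta}-E_{l+1}^{1-\theta}\ge(1-\theta)\frac{E_l-E_{l+1}}{E_l^\theta}\ge\frac{(1-\theta)c}{CC'}\,\Theta_l.$$

Thus $\sum_l\Theta_l<\infty$, and the sequence converges to an interior point with $\nabla\Phi=0$. Lemma 2, with all decrements zero, completes the proof. ∎

*6) Proof of Proposition 2:* The modified $\Phi$ is analytic and blockwise self-concordant, with positive definite block Hessians. The eigenvalue bounds in Lemma 1 gain at most a factor $1+\beta_e$, whose logarithm is dominated by $\Lambda\beta_e/\mu$. Sublevel sets are therefore still compact, and the proof of Theorem 1(c) gives convergence to a critical point.

At that point, (10) holds with $\hat g_r=g_r$, $a=a_e$ and $c_e-\beta_e$ in place of $c_e$. Stationarity in $\beta_e$ reads $\Lambda/\mu=a_e+1/\beta_e$. If $\mu a_e\le\Lambda/2$, it follows that $\beta_e\le1/a_e$.

For $(t,v)=\xi_{e,1}$ or $\xi_{e,2}$, we have $a_e=1/(t-\|v\|)+1/(t+\|v\|)$, so $t-\|v\|\ge1/a_e$. For all disturbances, the distance is therefore at least $c_e-\beta_e+2/a_e>c_e$.

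Put $\lambda_e=\mu a_e\|n\|$. Then (10) gives $\lambda_e(D_e-c_e)\le6\mu$. Finally, $w=\kappa n$ implies $\|n\|u=n$, so $\nabla_yL=\mu\nabla_y\Phi=0$. ∎

### D. The Nonconvergent Instance

*Proof of Proposition 4.* The symbols in this proof are local to it. In the algorithm of [1], each agent holds its own position and a copy of its neighbor's. It minimizes its augmented Lagrangian with the distance linearized at its previous local iterate. The global variables are then set to averages, and the duals receive the discounted update.

Start the global and dual variables of the uncertainty margins at zero. There is no uncertainty, so zero gains and margins minimize their own cost terms and leave the most room in the collision constraint. These variables stay zero.

We seek a run in which both agents have own position $a^l$, copy $b^l$ and duals $(\lambda^l,-\lambda^l)$. The duals attached to each global variable then sum to zero. Both global variables equal $\nu^l=(a^l+b^l)/2$. Put $v^l=(a^l-b^l)/2$. In these coordinates, $(\nu^{l+1},v^{l+1})$ is the unique minimizer of

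$$\|\nu+v\|^2+2\langle\lambda^l,v\rangle+\rho\|\nu-\nu^l\|^2+\rho\|v\|^2\quad\text{subject to}\quad\Big\langle\frac{v^l}{\|v^l\|},v\Big\rangle\ge1,$$

and $\lambda^{l+1}=(1-\delta)\lambda^l+\rho v^{l+1}$. A point is this minimizer if the constraint is active and

$$a^{l+1}+\rho(\nu^{l+1}-\nu^l)=0,\qquad a^{l+1}+\lambda^l+\rho v^{l+1}\in\mathbb R_{\ge0}\,v^l. \tag{14}$$

Identify the plane with $\mathbb C$. Put $\kappa=1/\rho$, $\beta=1-\delta$ and $q=e^{\mathrm i\varphi}$ with $0<\varphi<\pi/3$. Define

$$v^l=\frac{q^l}{\cos\varphi},\qquad \lambda^l=\frac{\rho\,v^l}{1-\beta/q},\qquad a^l=\frac{(1-1/q)\,v^l}{\kappa+1-1/q},\qquad \nu^l=a^l-v^l.$$

Substitution shows that the constraint is active and that the dual update and the first condition in (14) hold. The second expression in (14) equals $\rho Gv^l$, where

$$G=q+\frac{\kappa(q-1)}{\kappa+1-1/q}+\frac1{1-\beta/q}.$$

It remains to choose $\varphi$ so that $G$ is real and positive. Put $s=2-2\cos\varphi\in(0,1)$. Using $(q-1)^2=-sq$, we get

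$$G=q+\frac{\kappa\,[\kappa(q-1)+sq]}{\kappa^2+(\kappa+1)s}+\frac{1-\beta q}{\delta^2+\beta s}.$$

The real parts of the three terms are $1-s/2$, at least $-s/2$, and positive. Hence $\operatorname{Re}G>1-s>0$. For the imaginary part,

$$\frac{\operatorname{Im}G}{\sin\varphi}=f(s):=1+\frac{\kappa(\kappa+s)}{\kappa^2+(\kappa+1)s}-\frac{\beta}{\delta^2+\beta s}.$$

We have $f(1)>0$. If $\delta<1/2$, then $f(0)=2-(1-\delta)/\delta^2<0$. If $\delta=1/2$ and $\rho>2$, then $f(0)=0$ and $f'(0)=4-\rho^2<0$. In both cases $f$ has a zero in $(0,1)$, which determines $\varphi$.

The resulting run rotates by $\varphi$ in every round, so its step lengths are positive constants. Each local position differs from its global variable by $|v^l|=1/\cos\varphi>1$. Both agents plan the same position $a^l$. ∎
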